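# ERROR EXPONENTS AND RELAXATION THRESHOLDS FOR LOCAL INTEGER-ORDERED SIMULATION OPTIMIZATION WITH BINDING STOCHASTIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nagaraj and Pasupathy extended R-SPLINE to stochastic constraints by relaxing the sampled constraints, and left open how to choose the relaxation when constraints bind. We study this question for i.i.d. replications with uniformly bounded moments of some order above two, on possibly unbounded domains with finitely many near-minimizers. Algorithms must keep constraint violations below a vanishing tolerance $\epsilon_k$ with probability tending to one. They may abstain, which counts as an error. If $b_k\epsilon_k^2\to\infty$, a modification of R-SPLINE making $b_k$ calls in iteration $k$ has error probability at most $\exp\{-(1-o(1))b_k\epsilon_k^2/(2V)\}$, where $V>0$ is a work-normalized variance. Suppose also that the latest iteration dominates the total work, and that the domain is finite, the points are simulated independently, or the local minimizer is unique. Then no algorithm has a better exponent, and the tolerance threshold for almost sure convergence is $(2V\log k/b_k)^{1/2}$.

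## 1 INTRODUCTION

We consider simulation optimization (SO) over a subset of the integer lattice, where the objective and the constraints are expectations observed through a simulation. COMPASS (Hong and Nelson 2006) and R-SPLINE (Wang, Pasupathy, and Schmeiser 2013) find local solutions when the feasible region is known. Nagaraj and Pasupathy (2013) add stochastic constraints to R-SPLINE by relaxing each sampled constraint by a vanishing amount. Under uniform large-deviation assumptions, their main theorems give convergence with probability one (wp1) and, on finite domains, an error probability $O(e^{-\eta k})$ in iteration $k$ for some $\eta>0$. They name the choice of relaxation at boundary solutions as an open question.

In this paper, we ask for the best possible trade-off between relaxation and error. A generous relaxation protects a solution whose constraints bind, but it also admits infeasible points. We therefore fix tolerances $\epsilon_k$ on the violation of the returned point, and compare all algorithms that respect them. We assume i.i.d. replications, uniformly bounded moments of some order $p>2$, and a finite nonempty set of near-minimizers. The results involve a constant $V$, defined in Section 2.

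1. If $\epsilon_k\to0$ and $b_k\epsilon_k^2\to\infty$, a modified R-SPLINE using $b_k$ calls in iteration $k$ respects the tolerances and has error exponent at least $1/(2V)$ on the scale $b_k\epsilon_k^2$. It converges wp1 if $\liminf b_k\epsilon_k^2/\log k>2V$. The domain may be unbounded, and common random numbers (CRN) may induce any dependence.
2. Both constants are optimal when $V>0$, the latest iteration dominates the work, and the domain is finite, the points are simulated independently, or the local minimizer is unique. Without the last of these three requirements, they are optimal within a factor equal to the number of local minimizers.

Under independent sampling, $V$ is the variance of a single binding constraint at a single local minimizer. Under CRN it can be arbitrarily smaller, because several local minimizers can jointly certify that one of them is nearly feasible.

The closest work is cgR-SPLINE (Nagaraj and Pasupathy 2015), which establishes consistency with binding constraints and a sub-exponential rate. The penalty method of Park and Kim (2015) also accommodates binding constraints. To our knowledge, this literature contains neither an optimal exponent nor a relaxation threshold valid for all algorithms.

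Several ingredients come from elsewhere. Guessing the alternative and then choosing the experiment goes back to Chernoff (1959), and Kartik, Nayyar, and Mitra (2019) study fixed-horizon tests with abstention. Kaufmann, Koolen, and Garivier (2018) pool independent arms to bound the lowest mean. Ganguly and Sutter (2023) establish optimality of confidence intervals at the moderate-deviation scale. Our estimators draw on work-normalized variance (Glynn and Whitt 1992), grouped sampling (Schaden and Ullmann 2020), randomized unbiased estimation (Rhee and Glynn 2015), and the median of means (Nemirovsky and Yudin 1983). The lower bounds use standard bounded tilts (van der Vaart 1998) and a disjoint-window argument in the style of Farrell (1964).

Section 2 states the problem and the algorithm, Section 3 proves the results, and Section 4 discusses their limits.

## 2 PROBLEM STATEMENT AND SOLUTION METHOD

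Let $\mathbb X\subseteq\mathbb Z^d$, and give each $x\in\mathbb X$ a known finite neighborhood $N(x)\subseteq\mathbb X$. A *problem* is the law $P$ of a random field
$$Y(x)=(G(x),H_1(x),\dots,H_c(x)),\qquad x\in\mathbb X,$$
with means $g(x),h_1(x),\dots,h_c(x)$. Put $h=\max_i h_i$ and $\mathcal F=\{x:h(x)\le0\}$. We seek a point of
$$M=\{x\in\mathcal F: g(x)\le g(y)\ \text{for all } y\in N(x)\cap\mathcal F\}.$$

Let $Y^1,Y^2,\dots$ be independent copies of $Y$, one for each *seed*. A *call* $(x,j)$ reveals $Y^j(x)$, so using one seed at several points is CRN. An algorithm chooses its calls adaptively and may randomize. After at most $n_k$ calls in total, it returns $X_k^*\in\mathbb X\cup\{\bot\}$. The symbol $\bot$ means that no point is endorsed, and it counts as an error.

For $p>2$, let $\mathcal P(p,B)$ be the set of problems in which every coordinate $Z$ of every $Y(x)$ satisfies $E|Z-EZ|^p\le B$. An algorithm **respects the tolerances** $\{\epsilon_k\}$ if, for all $p>2$ and $B<\infty$,
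$$\sup_{Q\in\mathcal P(p,B)}Q\{X_k^*\ne\bot,\ h^Q(X_k^*)>\epsilon_k\}\to0,\tag{1}$$
where $h^Q$ is the function $h$ of problem $Q$.

**Remark 1** Requirement (1) formalizes the purpose of a small relaxation. Suppose $\mathbb X$ is finite, and the algorithm of Nagaraj and Pasupathy (2013) uses relaxation $\epsilon_k$ and $m_k$ replications per point, with $m_k\epsilon_k^2\to\infty$. By Chebyshev's inequality it respects $\{(1+\eta)\epsilon_k\}$ for every $\eta>0$.

We next define $V$. Write $\|\cdot\|$ for the $L^2(P)$ norm and $Y_D=(Y(x))_{x\in D}$. A *probe* $\pi$ is a deterministic measurable rule for making calls on one seed, at distinct points of some finite set. It makes at least one call, and it decides where to go next, or whether to stop, from the outputs seen so far. Let $C_\pi$ be its number of calls and $T_\pi$ its record of points and outputs. For a square-integrable function $f$ of finitely many outputs, set
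$$\rho(f)=\inf\Big\{\sum_{l=1}^q (EC_{\pi_l})^{1/2}\|\varphi_l\|\ :\ f=\sum_{l=1}^q\varphi_l\ \text{wp1},\ \ \varphi_l\text{ a function of }T_{\pi_l}\Big\}.$$
This is a norm, and
$$\|f\|\le\rho(f)\le|D|^{1/2}\|f\|\quad\text{if } f\text{ is a function of }Y_D.\tag{2}$$

Suppose $M$ is finite and nonempty. Let $A(x)=\{i:h_i(x)=0\}$ be the set of binding constraints at $x$. A *selection* $\iota$ picks $\iota(x)\in A(x)$ for each $x\in M$. Let $\mathcal H_\iota$ be the convex hull of $\{H_{\iota(x)}(x):x\in M\}$, and define
$$V=\max_\iota\min_{f\in\mathcal H_\iota}\rho(f)^2,\qquad V_0=\max_\iota\min_{f\in\mathcal H_\iota}\|f\|^2 .$$
If some $x\in M$ has no binding constraint, set $V=V_0=0$. By (2), $V_0\le V\le|M|V_0$.

The algorithm approaches $V$ through estimators that we call *designs*. A design consists of:

- a finite set $D\subseteq\mathbb X$ and a *target* $f$, which is a rational convex combination of variables $H_i(x)$ with $x\in D$;
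- probes $\pi_1,\dots,\pi_q$ confined to $D$, and functions $\varphi_l$ of their records;
- positive rational probabilities $w_0,\dots,w_q$ summing to one.

The probes and functions must be *elementary*: their decisions and values are determined by finitely many comparisons of outputs with rational numbers, and each $\varphi_l$ is rational valued. There are countably many designs.

One *run* of a design takes a fresh seed and draws $l$ with probability $w_l$. If $l\ge1$, it executes $\pi_l$ and yields $W=\varphi_l/w_l$. If $l=0$, it calls all of $D$ and yields $W=(f-\sum_l\varphi_l)/w_0$. Hence $EW=Ef$ under *every* problem. We write $\kappa$ for the expected number of calls in a run, and $v=EW^2$. The *size* of a design is the largest of $|D|$, $\max_l 1/w_l$ and $\sum_l\sup|\varphi_l|$.

Fix an enumeration of $\mathbb X$ and one of the designs. In iteration $k$, write
$$b=b_k,\quad\epsilon=\epsilon_k,\quad r=b\epsilon^2,\quad L=\lfloor\log\min(1/\epsilon,r)\rfloor,\quad\Lambda=1/(L^2\epsilon).$$

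**Algorithm 1** R-SPLINE with confirmation (iteration $k$)

**Require:** budget $b$ and tolerance $\epsilon$. Each step uses fresh seeds.

1. *Search.* Let $\mathbb B=\{x\in\mathbb X:\|x\|_\infty\le1/\epsilon\}$. To evaluate $x\in\mathbb B$, compute $\hat g(x)$ and $\hat h_i(x)$ as medians of $\lceil b\epsilon^{3/2}\rceil$ batch means, with batch size $\lceil\epsilon^{-1/2}\rceil$ and the same seeds at all points. Put $\hat h=\max_i\hat h_i$.
   - Evaluate those of the first $L$ points of $\mathbb X$ that lie in $\mathbb B$. Then run SPLINE within $\mathbb B$ on $\hat g$, subject to $\hat h\le1/L$, from any warm start. Stop before this step exceeds $b/L$ calls.
   - Call $x$ a *candidate* if $x$ and all its neighbors were evaluated, $\hat h(x)\le1/L$, and $\hat g(x)\le\hat g(y)+2/L$ for every $y\in N(x)$ with $\hat h(y)\le1/L$. Put $\hat A(x)=\{i:\hat h_i(x)\ge-1/L\}$.
   - If there are no candidates or more than $L$, return $\bot$. Otherwise, if some candidate has $\hat A(x)=\emptyset$, return it.
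2. *Pilot.* Compute sample means $\tilde h_i(x)$ from $\lfloor b/L^2\rfloor$ replications at each candidate. Let $\iota(x)$ maximize $\tilde h_i(x)$ over $i\in\hat A(x)$. Let $\hat x$ minimize $\tilde h_{\iota(x)}(x)$ over the candidates.
3. *Design choice.* A design is *admissible* if it is among the first $L$, has size at most $L$, and has a target that combines only variables $H_{\iota(x)}(x)$ with $x$ a candidate. If there is none, return $\bot$. Run each admissible design $\lfloor b/L^3\rfloor$ times. Let $\hat\kappa$ be its average number of calls and $\hat v$ its average of $\min(W^2,\epsilon^{-1/2})$. Choose a design minimizing $\hat\kappa\hat v$.
4. *Confirmation.* Run the chosen design $u=\lfloor(1-3/L)b/(\hat\kappa+2L^{-2})\rfloor$ times, aborting with $\bot$ if this would take more than $(1-3/L)b$ calls. Let $\bar W$ denote $W$ clipped to $[-\Lambda,\Lambda]$. Return $\hat x$ if the average of $\bar W$ is at most $(1-3/L)\epsilon$, and return $\bot$ otherwise.

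Each of Steps 1–3 uses at most $b/L$ calls, so the iteration uses at most $b$. The algorithm also returns $\bot$ if $L<5$, if a prescribed sample size is zero, or if the first $L$ evaluations would exceed $b/L$ calls. One evaluation costs $O(b\epsilon)$ calls, so under Assumption 1 below these exceptions affect only finitely many $k$.

**Remark 2** The proofs use the enumerated points of Step 1 to ensure that no local minimizer is overlooked. They hold whichever further points SPLINE, or any other solver, evaluates.

## 3 MAIN RESULTS

We first analyze Algorithm 1 and then show that it cannot be improved. The algorithm does not know the constants $p$, $B$ and $\delta$ below.

**Assumption 1** $\epsilon_k\to0$ and $r_k=b_k\epsilon_k^2\to\infty$.

**Assumption 2** $P\in\mathcal P(p,B)$ for some $p>2$ and $B<\infty$.

**Assumption 3** $M\neq\emptyset$, and for some $\delta>0$ the following set is finite:
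$$M_\delta=\{x:h(x)\le\delta,\ g(x)\le g(y)+\delta\ \text{for all }y\in N(x)\cap\mathcal F\}.$$

For i.i.d. sample means, the large-deviation assumptions of Nagaraj and Pasupathy (2013) imply Assumption 2. Indeed, let $\psi\ge0$ be the cumulant function of a centered output whose rate function at $1$ is at least $\eta>0$. Then $\lambda-\psi(\lambda)\ge\eta/2$ for some $\lambda\ge\eta/2$, and convexity gives $\psi(\eta/2)\le\eta/2$. The lower tail is treated in the same way.

Assumption 3 holds if $\mathbb X$ is finite and $\mathcal F\ne\emptyset$. For unbounded domains, those authors assume a feasible $x_0$ with $\{x:g(x)\le g(x_0)+\delta\}$ finite. Assumption 3 then holds once $x_0$ is added to every neighborhood. This can only shrink $M$, and our results then refer to the smaller set.

Under Assumption 1 we have $L\to\infty$, while $L^a\epsilon^{a'}\to0$ and $L^a/r\to0$ for all $a,a'>0$. We call a sequence $a_k$ *negligible* if $r_k^{-1}\log a_k\to-\infty$. Let $E_1$ be the event that all Step 1 estimators at all points of $\mathbb B$, evaluated or not, are within $1/L$ of the corresponding true values.

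**Lemma 1** Under Assumption 1, $\sup_{Q\in\mathcal P(p,B)}Q(E_1^c)$ is negligible. If Assumption 3 also holds, then for large $k$, on $E_1$, the set of candidates is $M$ and $\hat A(x)=A(x)$ for all $x\in M$.

*Proof.* By Chebyshev's inequality, a batch mean errs by more than $1/L$ with probability at most $B^{2/p}L^2\epsilon^{1/2}$. This is below $1/(4e^2)$ for large $k$. A median of $\ell$ batch means errs only if at least half of them do, which has probability at most $2^\ell(4e^2)^{-\ell/2}=e^{-\ell}$. Here $\ell\ge r\epsilon^{-1/2}$, so
$$Q(E_1^c)\le(c+1)(3/\epsilon)^d\exp(-r\epsilon^{-1/2}),$$
which is negligible.

Let $D_0$ be the finite set formed by $M_\delta$ and the neighbors of its points. For large $k$, all of $D_0$ is evaluated. Moreover, $4/L$ is then smaller than $\delta$ and than every nonzero $|h_i(x)|$ and $|g(x)-g(y)|$ with $x,y\in D_0$.

On $E_1$, every evaluated feasible point has $\hat h\le1/L$. A candidate $x$ therefore satisfies $h(x)\le2/L$ and $g(x)\le g(y)+4/L$ for all $y\in N(x)\cap\mathcal F$. Hence $x\in M_\delta$, and then $x\in M$ by the choice of $k$.

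Conversely, let $x\in M$. A neighbor $y$ with $\hat h(y)\le1/L$ has $h(y)\le2/L$ and so is feasible. Thus $\hat g(x)\le\hat g(y)+2/L$, and $x$ is a candidate. Finally, each $h_i(x)$ is either zero or below $-4/L$, which gives $\hat A(x)=A(x)$. □

**Lemma 2** Let Assumption 1 hold, and put $K=2+B^{1/p}$. For large $k$ and all problems in $\mathcal P(p,B)$, on $E_1$, every admissible design satisfies
$$v\le K^2L^4,\qquad 0\le v-E\min(W^2,\epsilon^{-1/2})\le L^{-2},\qquad|E\bar W-Ef|\le\epsilon/(2L).$$

*Proof.* On $E_1$, each variable in the target has mean in $[-2/L,2/L]$. The size bound gives $|W|\le L^2(1+|f|)$, so $E|W|^p\le K^pL^{2p}$. The first claim follows. The two truncation biases are at most
$$K^pL^{2p}\epsilon^{(p-2)/4}\quad\text{and}\quad K^pL^{2p}\Lambda^{1-p}=K^pL^{4p-2}\epsilon^{p-1},$$
respectively. Since $p>2$, the other claims follow. □

The next result says that the tolerances are met uniformly, even on problems whose violations are far too small for Step 1 to detect.

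**Theorem 1** Under Assumption 1, Algorithm 1 respects the tolerances $\{\epsilon_k\}$.

*Proof.* Fix $Q\in\mathcal P(p,B)$. All bounds below are uniform in $Q$. By Lemma 1 we may work on $E_1$. There, $i\notin\hat A(x)$ implies $h_i(x)<0$, so a point returned in Step 1 is feasible.

Let $E_2$ be the event that all pilot means are within $\epsilon/L$ of their expectations. There are at most $cL$ of them, so Chebyshev's inequality gives $Q(E_2^c)=O(L^5/r)\to0$.

Suppose that $E_1\cap E_2$ holds and that $h_i(\hat x)>\epsilon$ for some $i$. Then $i\in\hat A(\hat x)$, and every candidate $x$ satisfies
$$h_{\iota(x)}(x)\ge\tilde h_{\iota(x)}(x)-\frac\epsilon L\ge\tilde h_{\iota(\hat x)}(\hat x)-\frac\epsilon L\ge\tilde h_i(\hat x)-\frac\epsilon L>\Big(1-\frac2L\Big)\epsilon.$$
The chosen target therefore has mean at least $(1-2/L)\epsilon$. By Lemma 2, $E\bar W$ exceeds the threshold of Step 4 by at least $\epsilon/(2L)$. Also $u\ge b/(2L)$ for large $k$, because $\hat\kappa\le L$. Given Steps 1–3, the probability of returning $\hat x$ is thus at most
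$$\frac{K^2L^4}{u}\Big(\frac{2L}{\epsilon}\Big)^2=O(L^7/r)\to0.\qquad\square$$

To bound the error probability, we need the designs to be rich enough to reach $V$.

**Lemma 3** Under Assumptions 2 and 3, for every selection $\iota$ and every $\eta>0$, some design with target in $\mathcal H_\iota$ has $\kappa v\le V+\eta$.

*Proof.* By (2), $\rho$ is continuous on $\mathcal H_\iota$. We can therefore choose $f\in\mathcal H_\iota$ with rational weights and a decomposition $f=\sum_l\varphi_l$ such that
$$\sum_l(EC_{\pi_l})^{1/2}\|\varphi_l\|<(V+\eta)^{1/2}.$$
Let $D$ be a finite set containing $M$ and every point these probes can call.

A probe on $D$ is specified by finitely many Borel maps with finite range, one for each ordered list of points already called. Rational boxes generate the Borel sets, so each map agrees with an elementary one outside an event of arbitrarily small probability. Similarly, each $\varphi_l$ can be truncated and then approximated by a rational step function.

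We obtain elementary $\pi'_l$ and $\varphi'_l$ for which $|EC_{\pi'_l}-EC_{\pi_l}|$ and $\|\varphi_l'-\varphi_l\|$ are as small as we wish. The residual $\varphi'_0=f-\sum_{l\ge1}\varphi'_l$ then has arbitrarily small norm. With $\kappa_0=|D|$ and $\kappa_l=EC_{\pi'_l}$, the resulting design has
$$\kappa v=\Big(\sum_{l\ge0}w_l\kappa_l\Big)\Big(\sum_{l\ge0}\|\varphi'_l\|^2/w_l\Big).$$
The infimum of this product over positive rational $w$ is $(\sum_{l\ge0}\kappa_l^{1/2}\|\varphi'_l\|)^2$. This is below $V+\eta$ when the approximations are close enough. □

**Theorem 2** Under Assumptions 1–3, Algorithm 1 satisfies
$$\limsup_{k\to\infty}\frac{\log P\{X_k^*\notin M\}}{b_k\epsilon_k^2}\le-\frac1{2V},$$
where the right side is $-\infty$ if $V=0$. Moreover, the probability of returning a point of $\mathbb X\setminus M$ is negligible.

*Proof.* By Lemma 1 we may work on $E_1$ and take the candidates to be $M$, with $|M|\le L$ and $\hat A=A$. This proves the last assertion. It remains to bound the probability of returning $\bot$. If some $A(x)$ is empty, Step 1 returns a point and we are done.

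Otherwise, $\iota$ is a selection whatever the pilot observes. Fix $\eta>0$. There are finitely many selections, so by Lemma 3, for large $k$, some admissible design has $\kappa v\le V+\eta$.

The variables averaged in Step 3 lie in $[0,\epsilon^{-1/2}]$. By Hoeffding's inequality, all $\hat\kappa$ and $\hat v$ are within $L^{-2}$ of their expectations, except with probability at most
$$4L\exp\{-2\lfloor b/L^3\rfloor\epsilon/L^4\}.$$
This is negligible, because $b\epsilon/L^7=r/(\epsilon L^7)$. Outside this event, Lemma 2 gives
$$|\hat\kappa-\kappa|\le L^{-2},\qquad|\hat v-v|\le2L^{-2}$$
for all admissible designs. Since $\kappa,\hat\kappa\in[1,L]$, it follows that $\hat\kappa\hat v\le(1+L^{-2})\kappa v+O(1/L)$ and $\kappa v\le(1+L^{-2})\hat\kappa\hat v+O(1/L)$. For large $k$ the chosen design therefore satisfies
$$\kappa v\le V+2\eta,\qquad u=(1-o(1))\,b/\kappa,\tag{3}$$
with the $o(1)$ term uniform over outcomes.

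Now condition on Steps 1–3. An abort requires the average cost of the $u$ runs to exceed $\hat\kappa+2L^{-2}\ge\kappa+L^{-2}$. By Hoeffding's inequality this has probability at most $\exp(-2u/L^6)$, which is negligible.

The target has mean zero. By Lemma 2, the threshold of Step 4 exceeds $E\bar W$ by at least $a=(1-4/L)\epsilon$. Also $|\bar W-E\bar W|\le2\Lambda$ and $\operatorname{Var}\bar W\le v$. Bernstein's inequality, (3) and $\kappa\Lambda a\le1/L$ bound the probability of exceeding the threshold by
$$\exp\Big\{-\frac{ua^2}{2v+4\Lambda a/3}\Big\}\le\exp\Big\{-\frac{(1-o(1))\,r}{2V+4\eta+2/L}\Big\}.$$
Letting $k\to\infty$ and then $\eta\to0$ completes the proof. □

For example, if $b_k/k\to\infty$ and $\epsilon_k=(k/b_k)^{1/4}$, then $r_k/k\to\infty$. Theorem 2 then gives $P\{X_k^*\notin M\}=O(e^{-\eta k})$ for every $\eta>0$. Thus Algorithm 1 has the type of rate stated by Nagaraj and Pasupathy (2013), now with unbounded domains, polynomial tails and binding constraints.

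We turn to lower bounds. They apply to all algorithms, including those that revisit old seeds adaptively. Their exact form uses the following condition, which holds if $\mathbb X$ is finite or if the points are simulated independently.

**Assumption 4** There is a finite set $D\supseteq M$ such that $Y_D$ and $Y_{\mathbb X\setminus D}$ are independent.

Let $\underline V=V$ if Assumption 4 holds, and $\underline V=V_0$ otherwise. Then $V/|M|\le\underline V\le V$, and $\underline V=V$ whenever $|M|=1$. For $s\in L^2(P)$, define
$$J(s)=\sup_\pi\frac{\|E[s\mid T_\pi]\|^2}{EC_\pi}.$$
The function $J^{1/2}$ is a seminorm bounded by $\|\cdot\|$. Applying the Cauchy–Schwarz inequality to each term of a decomposition of $f$ gives
$$E[sf]\le J(s)^{1/2}\rho(f).\tag{4}$$

**Lemma 4** Let Assumptions 2 and 3 hold, with $\underline V>0$. For every $\eta>0$, there are a selection $\iota$ and a bounded function $s$ of $Y$ such that
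$$Es=0,\qquad J(s)\le(1+\eta)/\underline V,\qquad E[sH_{\iota(x)}(x)]>1\ \text{ for all }x\in M.$$

*Proof.* Suppose first that Assumption 4 holds, and let $\iota$ attain the maximum defining $V$. By (2), $\rho$ is an equivalent norm on the Hilbert space $L^2(Y_D)$. The open ball $\{\rho<V^{1/2}\}$ is disjoint from the convex set $\mathcal H_\iota$. Hahn–Banach separation and the Riesz representation give $s_0\in L^2(Y_D)$ with
$$E[s_0f]\ge1\ \text{ on }\mathcal H_\iota,\qquad E[s_0f]\le\rho(f)/V^{1/2}\ \text{ on }L^2(Y_D).$$

Let $\pi$ be confined to $D$, and take $f=E[s_0\mid T_\pi]$. Then $E[s_0f]=\|f\|^2$ and $\rho(f)\le(EC_\pi)^{1/2}\|f\|$. Therefore
$$\|E[s_0\mid T_\pi]\|^2\le EC_\pi/V.\tag{5}$$
Replace $s_0$ by $s_0-Es_0$. This preserves (5). It also preserves the inequality on $\mathcal H_\iota$, whose elements have mean zero.

Now let $\pi$ be arbitrary. Conditioning additionally on $Y_{\mathbb X\setminus D}$ can only increase the left side of (5). Given $Y_{\mathbb X\setminus D}$, the law of $Y_D$ is unchanged, and the calls of $\pi$ inside $D$ either never begin or form a probe confined to $D$. Averaging (5) over $Y_{\mathbb X\setminus D}$ proves it for $\pi$. Hence $J(s_0)\le1/V$.

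Without Assumption 4, let $\iota$ attain $V_0$, and separate $\mathcal H_\iota$ from the ball $\{\|f\|<V_0^{1/2}\}$. After centering, we get $s_0$ with $E[s_0f]\ge1$ on $\mathcal H_\iota$ and $J(s_0)\le\|s_0\|^2\le1/V_0$.

In either case, multiply $s_0$ by $(1+\eta)^{1/4}$ and approximate the product in $L^2(P)$ by a bounded centered function. A close enough approximation has all the stated properties. □

**Lemma 5** Let $s$ be bounded with $Es=0$. Let $t>0$ satisfy $\gamma=t\sup|s|<1$, and define a problem $Q$ by $dQ=(1+ts)\,dP$. For any algorithm making at most $n$ calls, the Kullback–Leibler divergence of its record under $Q$ from its record under $P$ satisfies
$$\mathrm{KL}\le\frac{nt^2J(s)}{2(1-\gamma)^2}.$$

*Proof.* Condition on the algorithm's randomization. For finite $S$, let $s_S=E_P[s\mid Y_S]$, with $s_\emptyset=0$. Let $S_j$ be the set of points called on seed $j$, and put $U_j=s_{S_j}(Y^j)$.

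There are countably many possible sequences of calls. The event that a given sequence occurs depends only on the outputs that this sequence reads. The likelihood ratio of the record is therefore $\prod_j(1+tU_j)$, in which at most $n$ factors differ from one. Thus
$$\mathrm{KL}=\sum_jE_Q\log(1+tU_j).$$

Fix $j$ and condition on all other seeds. Either seed $j$ is never used, so that $U_j=0$, or its calls follow a probe $\pi$ that need not be confined to a finite set. In the second case, $U_j=E_P[s\mid T_\pi]$ and $E_PU_j=0$. We also have $E_PU_j^2\le J(s)E_PC_\pi$. To see this, stop $\pi$ before it leaves a finite set, let that set increase to $\mathbb X$, and use bounded convergence.

For $|a|\le\gamma$, Taylor's theorem gives $(1+a)\log(1+a)\le a+a^2/(2(1-\gamma))$. Since $dQ/dP\ge1-\gamma$, we obtain, still conditionally,
$$E_Q\log(1+tU_j)=E_P[(1+tU_j)\log(1+tU_j)]\le\frac{t^2J(s)E_PC_\pi}{2(1-\gamma)}\le\frac{t^2J(s)E_QC_\pi}{2(1-\gamma)^2}.$$
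Average over the other seeds under $Q$, sum over $j$, and use $\sum_j|S_j|\le n$. □

**Theorem 3** Let Assumptions 2 and 3 hold, with $\underline V>0$. Suppose $\epsilon_k\to0$ and $n_k\epsilon_k^2\to\infty$. Every algorithm that respects $\{\epsilon_k\}$ and uses at most $n_k$ calls to produce $X_k^*$ satisfies
$$\liminf_{k\to\infty}\frac{\log P\{X_k^*\notin M\}}{n_k\epsilon_k^2}\ge-\frac1{2\underline V}.$$

*Proof.* Take $s$ from Lemma 4, and for large $k$ let $dQ_k=(1+\epsilon_ks)\,dP$. This density is at most $2$, so $Q_k\in\mathcal P(p,2^{p+1}B)$. Throughout, $M$ denotes the solution set of $P$. Each $x\in M$ satisfies
$$E_{Q_k}H_{\iota(x)}(x)=\epsilon_kE[sH_{\iota(x)}(x)]>\epsilon_k.$$
Requirement (1) therefore gives
$$Q_k\{X_k^*\notin M\}\to1.\tag{6}$$

For any event $E$ determined by the first $k$ iterations, the data-processing inequality and Lemma 5 give
$$Q_k(E)\log\frac1{P(E)}\le\log2+(1+o(1))(1+\eta)\frac{n_k\epsilon_k^2}{2\underline V}.\tag{7}$$
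Take $E=\{X_k^*\notin M\}$, use (6), and let $\eta\to0$. □

We can now say how small the tolerances may be if the iterates are to converge wp1.

**Theorem 4** Let Assumptions 2 and 3 hold, and let $\epsilon_k\to0$.

(a) If $\liminf b_k\epsilon_k^2/\log k>2V$, then Algorithm 1 respects $\{\epsilon_k\}$, and wp1 $X_k^*\in M$ for all large $k$.

(b) If $n_k\ge2n_{k-1}$ for large $k$ and $\limsup n_k\epsilon_k^2/\log k<2\underline V$, then no algorithm with cumulative budgets $\{n_k\}$ has both properties in (a).

*Proof.* In (a), Assumption 1 holds. By Theorem 2, $P\{X_k^*\notin M\}\le k^{-a}$ for some $a>1$ and all large $k$. The claims follow from Theorem 1 and the Borel–Cantelli lemma.

For (b), suppose an algorithm has both properties. Choose $\beta<2\underline V$ with $n_k\epsilon_k^2\le\beta\log k$ for large $k$. Then choose $\eta\in(0,1/2)$ such that
$$(1+\eta)^2\beta<2\underline V(1-2\eta).\tag{8}$$
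Define $Q_k$ as in Theorem 3. Neither (6) nor (7) used $n_k\epsilon_k^2\to\infty$, so both remain valid.

By almost sure convergence, there is an index $k'$ such that $\tau=\inf\{k\ge k':X_k^*\notin M\}$ satisfies $P\{\tau<\infty\}\le\eta$. Put $k_j=\lceil j^{1+\eta}\rceil$, and consider the disjoint events
$$B_j=\{k_{j-1}<\tau\le k_j\}.$$
By (6), $Q_{k_j}\{\tau\le k_j\}\to1$. On the other hand,
$$n_{k_{j-1}}\epsilon_{k_j}^2\le2^{-(k_j-k_{j-1})}\beta\log k_j\to0.$$
By Lemma 5 and Pinsker's inequality, the laws of the first $k_{j-1}$ iterations under $Q_{k_j}$ and under $P$ have total variation distance tending to zero. Hence $Q_{k_j}\{\tau\le k_{j-1}\}\le\eta+o(1)$, and $Q_{k_j}(B_j)\ge1-2\eta$ for large $j$.

Now (7) and (8) give, for large $j$,
$$\log\frac1{P(B_j)}\le(1+o(1))\frac{(1+\eta)^2\beta}{2\underline V(1-2\eta)}\log j\le\log j.$$
Thus $\sum_jP(B_j)=\infty$, which is impossible for disjoint events. □

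Comparing the upper and lower bounds gives the following exact statement.

**Corollary 1** Let Assumptions 1–3 hold, with $V>0$. Suppose that Assumption 4 holds or $|M|=1$, and that $n_k=b_1+\dots+b_k$ satisfies $n_k/b_k\to1$. Then Algorithm 1 has
$$P\{X_k^*\notin M\}=\exp\Big\{-(1+o(1))\frac{n_k\epsilon_k^2}{2V}\Big\},$$
and no algorithm respecting the same tolerances and budgets has a larger exponent. For $\epsilon_k=a(\log k/n_k)^{1/2}$, convergence wp1 is compatible with the tolerances if $a>\sqrt{2V}$, and incompatible with them if $a<\sqrt{2V}$.

For $b_k=k!$ we have $\log k\sim\log\log n_k$, so the threshold is $(2V\log\log n_k/n_k)^{1/2}$. Our last result evaluates $V$. Write $\sigma_i^2(x)=\operatorname{Var}H_i(x)$.

**Proposition 1** Let Assumptions 2 and 3 hold, and suppose every $x\in M$ has a binding constraint.

(a) If $|M|=1$, or if the points are simulated independently, then
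$$V=\sigma_*^2:=\min_{x\in M}\max_{i\in A(x)}\sigma_i^2(x).$$

(b) If $\mathbb X$ is finite and $Y$ is Gaussian with nonsingular covariance $\Sigma$, then
$$\frac1V=\inf_\theta\ \max_{\emptyset\ne S\subseteq\mathbb X}\frac{\theta_S^\top\Sigma_S^{-1}\theta_S}{|S|}.$$
Here $\Sigma_S$ is the covariance of $Y_S$, and $\theta$ ranges over shifts of $EY$ that raise some binding constraint by at least one at every $x\in M$.

*Proof.* (a) By (2), $\rho(H_i(x))=\sigma_i(x)$ for $i\in A(x)$. This settles the case $|M|=1$, and gives $V\le\sigma_*^2$ in general.

Now suppose the points are independent and $\sigma_*>0$. Let $\iota(x)$ maximize $\sigma_i(x)$ over $A(x)$, and put $s=\sum_{x\in M}H_{\iota(x)}(x)/\sigma^2_{\iota(x)}(x)$. Each call of a probe changes the conditional mean of $s$ by a martingale increment of conditional variance at most $1/\sigma_*^2$. Hence $J(s)\le1/\sigma_*^2$. Since $E[sf]=1$ on $\mathcal H_\iota$, (4) gives $V\ge\sigma_*^2$.

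(b) Nonsingularity gives $V\ge V_0>0$. By Lemma 4 and (4), $1/V$ is the infimum of $J(s)$ over centered $s$ for which $\theta=E[sY]$ is a shift of the stated kind. Put $\Psi(S)=\theta_S^\top\Sigma_S^{-1}\theta_S$. Projecting $s$ on the linear span of $Y_S-EY_S$ shows that $J(s)\ge\Psi(S)/|S|$.

Conversely, given $\theta$, take $s=\theta^\top\Sigma^{-1}(Y-EY)$. By normality, calling $x$ after the set $S$ adds a martingale increment of conditional variance $\Psi(S\cup\{x\})-\Psi(S)$, whatever was observed. A probe with random final set $S_\pi$ thus has $\|E[s\mid T_\pi]\|^2=E\Psi(S_\pi)$. It follows that $J(s)=\max_S\Psi(S)/|S|$. □

As an illustration, let $\mathbb X=M$ have two points, with one constraint that binds at both. Let the two constraint outputs be standard normal with correlation $\varrho\in(-1,1)$, and let the objective outputs be independent Gaussians, independent of the constraint outputs. By convexity and symmetry, the optimal shift in (b) raises both constraints by one, so
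$$V=\min(1,\,1+\varrho).$$
With the marginal distributions held fixed, negative correlation under CRN therefore increases the optimal exponent by an arbitrarily large factor.

## 4 CONCLUDING REMARKS

Under the conditions of Corollary 1, the single constant $V$ determines both the best error exponent for a given tolerance and the smallest tolerance compatible with convergence wp1. Searching takes a vanishing share of the budget. The rest goes to confirming feasibility. With a unique minimizer, one point suffices for this, whereas a sample-path method samples the whole neighborhood equally.

The results have limits. On infinite domains with arbitrary dependence and several local minimizers, our bounds match only within the factor $V/V_0\le|M|$. When $V=0$, which includes problems with a strictly feasible local minimizer, we prove only that the error probability is negligible on the scale $b_k\epsilon_k^2$. We do not claim optimality in that case. Sharpness over a sequence of iterations also requires rapidly growing budgets, because Algorithm 1 discards earlier samples. Finally, the slowly growing enumerations of points and designs were chosen for the asymptotic analysis, and we make no claim about performance at small budgets.

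## REFERENCES

Chernoff, H. 1959. "Sequential Design of Experiments". *Annals of Mathematical Statistics* 30:755–770.

Farrell, R. H. 1964. "Asymptotic Behavior of Expected Sample Size in Certain One Sided Tests". *Annals of Mathematical Statistics* 35:36–72.

Ganguly, A., and T. Sutter. 2023. "Optimal Confidence Intervals via Moderate Deviations Theory". arXiv:2305.14496.

Glynn, P. W., and W. Whitt. 1992. "The Asymptotic Efficiency of Simulation Estimators". *Operations Research* 40:505–520.

Hong, L. J., and B. L. Nelson. 2006. "Discrete Optimization via Simulation Using COMPASS". *Operations Research* 54:115–129.

Kartik, D., A. Nayyar, and U. Mitra. 2019. "Fixed-horizon Active Hypothesis Testing". arXiv:1911.06912.

Kaufmann, E., W. M. Koolen, and A. Garivier. 2018. "Sequential Test for the Lowest Mean: From Thompson to Murphy Sampling". arXiv:1806.00973.

Nagaraj, K., and R. Pasupathy. 2013. "R-SPLINE for Local Integer-Ordered Simulation Optimization Problems with Stochastic Constraints". In *Proceedings of the 2013 Winter Simulation Conference*. Piscataway, New Jersey: IEEE.

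Nagaraj, K., and R. Pasupathy. 2015. "Stochastically Constrained Simulation Optimization on Integer-Ordered Spaces: The cgR-SPLINE Algorithm". Optimization Online, 2015/10/5139.

Nemirovsky, A. S., and D. B. Yudin. 1983. *Problem Complexity and Method Efficiency in Optimization*. New York: Wiley.

Park, C., and S.-H. Kim. 2015. "Penalty Function with Memory for Discrete Optimization via Simulation with Stochastic Constraints". *Operations Research* 63:1195–1212.

Rhee, C.-H., and P. W. Glynn. 2015. "Unbiased Estimation with Square Root Convergence for SDE Models". *Operations Research* 63:1026–1043.

Schaden, D., and E. Ullmann. 2020. "On Multilevel Best Linear Unbiased Estimators". *SIAM/ASA Journal on Uncertainty Quantification* 8:601–635.

van der Vaart, A. W. 1998. *Asymptotic Statistics*. Cambridge: Cambridge University Press.

Wang, H., R. Pasupathy, and B. W. Schmeiser. 2013. "Integer-Ordered Simulation Optimization Using R-SPLINE: Retrospective Search with Piecewise-Linear Interpolation and Neighborhood Enumeration". *ACM TOMACS* 23 (3).
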